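# Reversible Weisfeiler-Lehman Embedding: Constant Vocabulary at Nearly Optimal Depth on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weisfeiler-Lehman (WL) embedding gives each pattern of neighboring atoms its own table entry. After $T$ iterations the vocabulary of patterns can be doubly exponential in $T$. We show that on bounded-degree graphs, which include molecular graphs, a constant vocabulary retains the separating power of these iterations at almost no cost in depth. The construction is a reversible layer built from two small random tables. For every $\varepsilon>0$, a vocabulary independent of $T$ and of the graph size separates any given pair of nodes distinguished by $T$ WL iterations within $(1+\varepsilon)T+O(\log(2/\delta))$ layers, with probability at least $1-\delta$. The overhead has optimal order: with $b$ bits per node, for $b$ between a constant and $T/5$, the worst-case depth is $T+\Theta(T/b)$. We extend the upper bound to graph readouts. Finally, on a bounded-degree dataset with $J$ stable WL classes, $O(J)$ such layers can reproduce any table on these classes with entries in a fixed finite field, and $O(J)$ random layers attain the maximum dimensionality of WL embedding with high probability.

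## 1 Introduction

Many properties of a molecule are decided by local arrangements of atoms. A graph neural network (GNN) has to discover these arrangements, whereas a fingerprint lists them. Ishiguro, Oono and Hayashi [1] joined the two approaches in WL embedding, which looks up a vector for each combination of an atom and its neighbors. They observed better predictions across several architectures, and compared the embedding with a ReLU layer through the dimension spanned by the readouts.

Their method meets an obstacle when it is iterated. On QM9, one, two and three iterations produce 49, 4,958 and 168,225 labels, and the prediction error grows with the vocabulary [1]. The usual remedy is to hash the labels into a fixed range after each iteration. However, one collision can destroy a distinction on which later iterations depend. Excluding collisions by a union bound takes order $\log n$ bits per node on an $n$-node graph [4], or order $T$ bits on a bounded-degree neighborhood of radius $T$. It is therefore natural to ask whether a growing vocabulary is the price of carrying out $T$ iterations in about $T$ layers.

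In this study, we show that it is not. We allow collisions and make every layer invertible. A collision then displaces a distinction by at most one hop, and later layers tend to bring it back. With the degree bound and the number of atom types fixed, we obtain the following results.

- A constant vocabulary separates any given pair of nodes distinguished by $T$ WL iterations in about $(1+\varepsilon)T$ layers, with high probability. The tables are drawn without looking at the graph (Theorem 1).
- With $b$ bits per node, some such pairs need $T+\lfloor T/(5b)\rfloor$ layers, even if the tables are tailored to the pair (Theorem 2). Thus depth exactly $T$ requires $\Omega(T)$ bits, while one percent more depth requires only $O(1)$ bits for large $T$.
- Sum readouts separate any given pair of graphs distinguished by $T$ iterations, with probability $0.99$, after $O(\log^2 n)$ further layers (Theorem 4).
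- On a dataset with $J$ stable WL classes, $O(J)$ layers can reproduce any WL table with entries in a fixed finite field. This order is optimal. Random tables attain the maximum dimensionality at the same order of depth (Theorem 5).

These results concern representability. We make no claim about gradient training or test error.

**Notation.** Graphs are finite, simple and undirected. Each node $v$ has a label $\ell_v\in[K]=\{1,\dots,K\}$. We write $\mathcal N(v)$ for its neighbors and $\mathcal N_k(v)$ for those with label $k$. As in [1], $\mathcal G_{K,M}$ is the class of graphs with $|\mathcal N_k(v)|\le M$ for all $v,k$. It is closed under disjoint unions, so nodes of different graphs can be compared inside one graph. Double braces denote multisets. The WL labels are

$$\ell^{(0)}_v=\ell_v,\qquad \ell^{(t+1)}_v=\big(\ell^{(t)}_v,\{\!\{\ell^{(t)}_w:w\in\mathcal N(v)\}\!\}\big).$$

A *stable class* consists of the nodes whose WL labels agree for every $t$. A partition is *equitable* if nodes in one part have equally many neighbors in each part. We use the standard fact that the stable classes form the coarsest equitable partition refining the labels.

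## 2 Related Work

**Simulating the WL algorithm with GNNs.** Message passing is at most as discriminative as the WL algorithm, and can match it [2, 3]. The closest quantitative result is due to Aamand et al. [4], who simulate WL on arbitrary $n$-node graphs with $O(\log n)$-bit features. Our additive hash is essentially the one in their first construction. They also prove a logarithmic lower bound for reproducing one WL iteration, a task studied further in [5]. We restrict the degree and do not reproduce individual iterations, so that bound does not apply. One real coordinate per node also suffices for WL power [6], and recurrent ReLU GNNs that are given the graph size compute all computable WL-invariant node functions [7]. Neither construction keeps the number of bits per node bounded.

**Molecular fingerprints.** Extended connectivity fingerprints [8] and WL kernels [9] hash or relabel the expanded labels after each iteration. The C-WL and G-WL variants of [1] reduce the vocabulary by using separate tables for an atom and its neighbors, but the neighbor table still grows with $T$. We keep this separation and bound both tables.

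**Reversible and finite-state computation.** Our update is an instance of Fredkin's second-order construction of reversible automata [10]. Reversible and second-order GNNs have been used to save training memory and to counter over-smoothing [11, 12]. Ben-Or and Cleve [13] evaluate formulas with constantly many reversible registers, in a number of steps exponential in the formula depth. So the use of reversibility to save memory is known. Our contribution is that WL separation can be achieved this way with a slowdown arbitrarily close to one. Finite-state message passing is also studied in distributed computing [14, 15].

**Proof techniques.** The drift argument for Theorem 1 is related in spirit to Toom's stability theorem [16] and to coding for noisy networks [17]. Theorem 2 uses a parity gadget of the kind introduced by Cai, Fürer and Immerman [18]. Theorem 4 uses Valiant–Vazirani isolation [19]. The comparison of characters by level in Theorem 5 is inspired by proofs of relative property (T) [20]. Related spectral gaps for polynomial automorphisms appear in [21].

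## 3 Reversible WL Embedding

A *lookup network* with a finite vocabulary $\Sigma$ and $L$ layers consists of arbitrary $\Sigma$-valued tables $\tau_0,\dots,\tau_L$. It computes the states

$$h^{(0)}_v=\tau_0(\ell_v),\qquad h^{(s)}_v=\tau_s\big(h^{(s-1)}_v,\{\!\{h^{(s-1)}_w:w\in\mathcal N(v)\}\!\}\big).\tag{1}$$

Each layer is thus a WL embedding whose outputs lie in its own input vocabulary. Any GNN whose layers are functions of a node's $b$-bit state and the multiset of its neighbors' states has this form with $|\Sigma|\le 2^b$.

The network *separates* $u$ and $v$ if $h^{(s)}_u\ne h^{(s)}_v$ for some $s\le L$. Its *readout* concatenates the sums of one-hot states over all layers, as in [2, 9]:

$$\bar h(G)=\big(|\{v\in G:h^{(s)}_v=a\}|\big)_{0\le s\le L,\ a\in\Sigma}.$$

From now on, let $M\ge2$, let $q\ge36M^2$ be a prime, and put

$$\theta=3M/\sqrt q\le 1/2 .$$

Each node carries values $x_s(v)$ in the field $\mathbb F_q$, starting from $x_{-1}=x_0=0$. Write $z_s(v)=(\ell_v,x_s(v))$. Given tables $\alpha_s,\beta_s:[K]\times\mathbb F_q\to\mathbb F_q$, we define the reversible WL (R-WL) embedding by

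$$\textbf{R-WL Embed:}\quad x_{s+1}(v)=x_{s-1}(v)+\alpha_s(z_s(v))+\sum_{w\in\mathcal N(v)}\beta_s(z_s(w)).\tag{2}$$

This is a lookup network with states $h^{(s)}_v=(\ell_v,x_{s-1}(v),x_s(v))$. Its vocabulary has size $Kq^2$, and each layer has $2Kq$ parameters. In a *random* R-WL network, all table entries are independent and uniform.

Equation (2) can be solved for $x_{s-1}(v)$, so the inverse of an R-WL layer is again a lookup layer. The first term is essential. Without it, each random layer is constant with probability at least $\eta=q^{-2Kq}$. Two nodes with equal $\ell^{(T-1)}$ can then have different values $x_s$ only if the last $T$ layers were all nonconstant. They would be separated within $L$ layers with probability at most $L(1-\eta)^T$, so the required depth would be exponential in $T$.

### 3.1 Combining with GNNs

An R-WL layer is computed exactly by a sum-aggregation ReLU layer of constant size. Represent the state by the one-hot vectors of $z_{s-1}(v)$ and $z_s(v)$, and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Put $R=(KM+2)q$. Let $S_v$ be the right side of (2), evaluated over the integers, plus $R(\ell_v-1)$.

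The integer $S_v\in[0,KR)$ is linear in the features of $v$ and the sum of its neighbors' features, and it determines $z_{s+1}(v)$. With $\sigma(x)=\max(x,0)$ and integer $t$,

$$\mathbf 1[S_v=t]=\sigma(S_v-t+1)-2\sigma(S_v-t)+\sigma(S_v-t-1).$$

Hence the update needs one hidden layer of $O(K^2Mq)$ units, with integer weights of magnitude $O(K^2Mq)$. Width, weight scale and precision are all independent of $T$ and of the graph size.

## 4 Analysis

How much of the WL algorithm survives in a fixed vocabulary, and how many layers does it take? We answer this first for nodes, then for graphs, and then for entire embedding tables. All theorems are proved in the Supplementary Material.

**Separating nodes.** The state $h^{(L)}_v$ is a function of $\ell^{(L)}_v$, so $L$ layers never separate more than $L$ WL iterations do. Our main result is a near converse.

**Theorem 1.** *Let $u,v$ be nodes of a graph in $\mathcal G_{K,M}$ with $\ell^{(T)}_u\ne\ell^{(T)}_v$, and put $\rho_L=(3M^2)^T\theta^{L-T}$. For a random R-WL network and all integers $L,k\ge0$,*

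$$\Pr[z_s(u)=z_s(v)\text{ for all }0\le s\le L]\le\rho_L,\tag{3}$$

$$\Pr[z_s(u)=z_s(v)\text{ for all }L\le s\le L+k]\le(2/q+\rho_L)\,\theta^k.\tag{4}$$

By (3), the pair is separated with probability at least $1-\delta$ once

$$L\ \ge\ T+\frac{T\log(3M^2)+\log(1/\delta)}{\log(1/\theta)}.\tag{5}$$

A prime $q$ depending only on $M$ and $\varepsilon$ brings the depth down to $(1+\varepsilon)T+O(\log(2/\delta))$. Already $q=577$ gives depth $\lceil 6.6T+\log_2(1/\delta)\rceil$ for $M=4$.

Replacing $\delta$ by $\delta/n^2$ covers all pairs in a given $n$-node graph. The sequence of states of a node then determines its label $\ell^{(T)}$. Inequality (4) with $k=0$ says that even a single late layer has collision probability $O(1/q)$, as a random hash of $\ell^{(T)}$ would.

The extra depth in (5) cannot be removed.

**Theorem 2.** *For all integers $T,b\ge1$, there are two rooted trees with two labels and maximum degree at most three whose roots have different labels $\ell^{(T)}$, such that no lookup network with $|\Sigma|\le2^b$ and fewer than $T+\lfloor T/(5b)\rfloor$ layers separates the roots.*

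Let $D(T,b)$ be the least $L$ such that every pair of nodes in $\mathcal G_{K,M}$ with different labels $\ell^{(T)}$ is separated by some $L$-layer lookup network with $|\Sigma|\le2^b$.

**Corollary 3.** *For fixed $K\ge2$ and $M\ge3$, there is a constant $b_0$ such that*

$$D(T,b)=T+\Theta(T/b)\qquad\text{for } b_0\le b\le T/5 .$$

*Proof.* Theorem 2 gives the lower bound. By Bertrand's postulate, there is a prime $q$ between $\frac12\sqrt{2^b/K}$ and $\sqrt{2^b/K}$. Then $Kq^2\le 2^b$ and $\log_2(1/\theta)=b/4-O(1)$. Apply (5) with $\delta=1/2$. ∎

Random tables are therefore as good as tables chosen for the pair, up to a constant factor in the worst-case overhead. Some randomness or dependence on the input is necessary. A single network has at most $|\Sigma|^{L+1}$ state sequences, whereas $\mathcal G_{2,3}$ has doubly exponentially many labels $\ell^{(T)}$.

**Separating graphs.** A sum readout does not record which states in different layers belong to the same node. Since the layers can be run backward, each node can instead reread its own history. Two more bits per node are enough to exploit this. Put

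$$L_0=T+\left\lceil \frac{T\log(3M^2)}{\log(1/\theta)}\right\rceil .$$

**Theorem 4.** *For all $T\ge0$ and $n\ge2$, there is a random lookup network with vocabulary size $4Kq^2$ and $L_0+O(\log^2n)$ layers that has the following property. If $G,G'\in\mathcal G_{K,M}$ have at most $n$ nodes in total and different histograms of $\ell^{(T)}$, then $\bar h(G)\ne\bar h(G')$ with probability at least $0.99$.*

**Reproducing the embedding table.** WL embedding does more than separate nodes, because it can assign an arbitrary value to each pattern. Let $\mathcal G\subset\mathcal G_{K,M}$ be a finite dataset whose disjoint union has $J$ stable classes. Let $U$ be the space of $\mathbb F_q$-valued functions on its nodes that are constant on these classes. It contains every $\mathbb F_q$-valued function of $\ell^{(T)}$, for every $T$.

Ishiguro et al. [1] measure a model by its *maximum dimensionality*, the largest dimension that its readouts can span over the dataset. Every sum readout of a WL embedding is a linear function of the histogram of stable classes, and a one-hot embedding recovers this histogram. With unrestricted iterations and embedding dimension, the maximum dimensionality $\mathrm{MD}_{\mathcal G}$ is thus the dimension of the real span of these histograms.

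**Theorem 5.** *A random R-WL network with $L\ge1$ layers satisfies the following.*

*(a) For every $F\in U$,*

$$\big|\,q^J\Pr[x_L=F]-1\,\big|\le q^{\,2J-(L-1)/4}.$$

*In particular, if $L\ge8J+2$, every $F\in U$ is computed exactly by some choice of tables.*

*(b) If $L$ is even, then with probability at least $1-q^{\,2J-L/8}$,*

$$\dim\operatorname{span}\{\bar h(G):G\in\mathcal G\}=\mathrm{MD}_{\mathcal G}.$$

By (a), after $O(J)$ layers the output is close in distribution to a fully iterated WL table with independent uniform entries. The network never forms the vocabulary of that table.

The order $J$ in (a) is optimal for every fixed vocabulary. On $\mathcal G_{K,M}$ there are only $2^{O(L+1)}$ lookup networks with $L$ layers, even when followed by a map from $\Sigma$ to $\mathbb F_q$, while $|U|=q^J$.

## 5 Conclusion

On bounded-degree graphs, the separating power of iterated WL embedding does not require a growing vocabulary. Reversible hashing achieves it for each given pair, with high probability, using constantly many states and an arbitrarily small relative increase in depth. We determined the order of this increase as a function of the bits per node. We also showed that the same layers reproduce arbitrary WL tables over $\mathbb F_q$ at the optimal order of depth.

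Our construction uses $O(\log M)$ bits in addition to the atom label, and we do not know whether this dependence on $M$ is optimal. Whether trained reversible tables improve molecular prediction remains an empirical question.

---

# Supplementary Material

## A Proof of Theorem 1

We attach to each pair of nodes a cost that measures how deeply their difference is hidden, and show that it contracts in expectation. Put $\lambda=\sqrt q/M\ge6$, so that

$$\theta=3/\lambda,\qquad \lambda M^2/q=1/\lambda,\qquad 1/q\le1/\lambda .$$

Let $\Pr_s$ and $\mathbb E_s$ denote conditioning on the tables $\alpha_r,\beta_r$ with $r<s$. These tables determine $x_{s-1}$ and $x_s$. Define the extended label

$$e_s(v)=\big(z_s(v),\{\!\{z_s(w):w\in\mathcal N(v)\}\!\}\big).$$

The difference $x_{s+1}(u)-x_{s+1}(v)$ is an affine function of the entries of $\alpha_s$ and $\beta_s$. If $e_s(u)\ne e_s(v)$, some entry has a nonzero integer coefficient of absolute value at most $M<q$. Hence

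$$e_s(u)\ne e_s(v)\quad\Longrightarrow\quad {\Pr}_s[x_{s+1}(u)=x_{s+1}(v)]=1/q.\tag{6}$$

### A.1 Certificates

For a label $k$, call $B\subseteq\mathcal N_k(u)\times\mathcal N_k(v)$ *blocking* if every bijection $\pi:\mathcal N_k(u)\to\mathcal N_k(v)$ has $(w,\pi(w))\in B$ for some $w$. If the two sets have different sizes, every $B$ is blocking. We always have $|B|\le M^2$, and supersets of blocking sets are blocking.

For any function $f$ on nodes, its multisets of values on $\mathcal N_k(u)$ and $\mathcal N_k(v)$ differ exactly when the pairs $(w,w')$ with $f(w)\ne f(w')$ form a blocking set.

A *certificate* for $(u,v)$ at time $s$ is a finite object of one of three kinds.

1. **Visible:** the inequality $z_s(u)\ne z_s(v)$. Its cost is $0$.
2. **Stored:** the inequality $x_{s-1}(u)\ne x_{s-1}(v)$. Its cost is $1$.
3. **Branching:** a blocking set $B$ for some label, together with a certificate at time $s$ for each pair $p\in B$. If these have costs $c_p$, its cost is $1+\lambda\sum_{p\in B}c_p$.

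Let $\Phi_s(u,v)$ be the infimum of the costs of all such certificates. It is $0$ if $z_s(u)\ne z_s(v)$, and at least $1$ otherwise.

**Lemma 6.** *If $\ell^{(T)}_u\ne\ell^{(T)}_v$, then $\Phi_0(u,v)\le(\lambda M^2)^T$.*

*Proof.* Put $c_0=0$ and $c_t=1+\lambda M^2c_{t-1}$, so that $c_t\le(\lambda M^2)^t$. We construct a certificate of cost at most $c_T$ by induction on $T$. For $T=0$ it is visible. For $T\ge1$, either the labels $\ell^{(T-1)}$ of $u$ and $v$ already differ, or their multisets on $\mathcal N_k(u)$ and $\mathcal N_k(v)$ differ for some $k$. In the first case use the induction hypothesis directly. In the second, branch on the pairs with different labels $\ell^{(T-1)}$. ∎

**Lemma 7.** *If $(u,v)$ has a certificate of cost $c$ at time $s$, then*

$$\mathbb E_s\Phi_{s+1}(u,v)\le\begin{cases}1/q&\text{if }c=0,\\(3c-1)/\lambda&\text{if }c\ge1.\end{cases}$$

*Proof.* We use induction on the structure of the certificate. Note that $(3c-1)/\lambda\ge2/\lambda$ for $c\ge1$.

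*Case 1: $z_s(u)\ne z_s(v)$.* If $\ell_u\ne\ell_v$, then $\Phi_{s+1}=0$. Otherwise $x_s(u)\ne x_s(v)$, which is a stored certificate at time $s+1$. So $\Phi_{s+1}\le1$ always, and by (6) it is nonzero with probability $1/q$. Thus $\mathbb E_s\Phi_{s+1}\le1/q$, which proves both bounds.

In the remaining cases $z_s(u)=z_s(v)$, so $c\ge1$.

*Case 2: $e_s(u)\ne e_s(v)$.* For some $k$, the multisets of $x_s$ on $\mathcal N_k(u)$ and $\mathcal N_k(v)$ differ. The pairs with different values of $x_s$ form a blocking set, and each has a stored certificate at time $s+1$. So $\Phi_{s+1}\le1+\lambda M^2$ always. By (6),

$$\mathbb E_s\Phi_{s+1}\le(1+\lambda M^2)/q\le2/\lambda .$$

*Case 3: $e_s(u)=e_s(v)$.* If the certificate is stored, then

$$x_{s+1}(u)-x_{s+1}(v)=x_{s-1}(u)-x_{s-1}(v)\ne0,$$

and $\Phi_{s+1}=0$.

Otherwise the certificate branches on a set $B$. Some $p\in B$ has $c_p\ge1$, since a blocking set of visible pairs would force $e_s(u)\ne e_s(v)$. Being blocking depends only on the graph, so we may use $B$ again at time $s+1$. By the induction hypothesis,

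$$\begin{aligned}
\mathbb E_s\Phi_{s+1}(u,v)&\le1+\lambda\sum_{p\in B}\mathbb E_s\Phi_{s+1}(p)\\
&\le1+\sum_{p:\,c_p\ge1}(3c_p-1)+\frac{\lambda M^2}{q}\\
&\le3\sum_{p\in B}c_p+\frac1\lambda=\frac{3c-2}{\lambda}.\qquad∎
\end{aligned}$$

All nodes share the same tables, so their collisions can be strongly correlated. The proof is unaffected because it combines different pairs only through linearity of expectation.

### A.2 Completing the proof

Write $\Phi_s=\Phi_s(u,v)$. By Lemma 7, $\mathbb E_s\Phi_{s+1}\le\theta\Phi_s$ when $\Phi_s>0$, and $\mathbb E_s\Phi_{s+1}\le1/q$ when $\Phi_s=0$. By Lemma 6 and $\theta\lambda=3$, we have $\theta^L\Phi_0\le\rho_L$. Iterating $\mathbb E\Phi_{s+1}\le\theta\,\mathbb E\Phi_s+1/q$ gives

$$\mathbb E\Phi_L\le\rho_L+2/q.\tag{7}$$

Fix a starting time $a$, and put

$$Y_j=\Phi_{a+j}\,\mathbf 1[\Phi_a,\dots,\Phi_{a+j}>0].$$

Then $\mathbb EY_{j+1}\le\theta\,\mathbb EY_j$. If $z_s(u)=z_s(v)$ throughout $a\le s\le a+j$, then $Y_j\ge1$. This event therefore has probability at most $\theta^j\,\mathbb E\Phi_a$. Taking $(a,j)=(0,L)$ proves (3). Taking $(a,j)=(L,k)$ and using (7) proves (4). ∎

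## B Proof of Theorem 2

We build a block of height $5b$ that delays every network by one layer, and then stack such blocks. All trees are complete binary rooted trees with unordered children. Equality means label-preserving rooted isomorphism. Internal nodes have label $1$, and $[A,B]$ denotes a root with subtrees $A$ and $B$.

### B.1 The trees

From two pairs $(A,B)$ and $(A',B')$ of trees of equal height, form the pair

$$\big[[A,A'],[B,B']\big],\qquad\big[[A,B'],[B,A']\big].\tag{8}$$

These two trees are equal if and only if $A=B$ or $A'=B'$. Indeed, equality forces $[A,A']$ to equal $[A,B']$ or $[B,A']$, and the converse is immediate.

Regard the indices $0,\dots,2^b$ as one-node trees. List all pairs $(i,i')$ with $i<i'$, repeating some so that the list has length $4^b$. Combine the list by $2b$ rounds of (8). This gives two *templates* $F,F'$ of height $4b$ whose leaves carry indices. Let $F(f)$ denote the result of replacing each leaf $i$ by $f(i)$, where the $f(i)$ are symbols or trees of equal height. Then

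$$F(f)=F'(f)\quad\Longleftrightarrow\quad f\text{ is not injective}.\tag{9}$$

Given distinct trees $A,B$ of equal height, let $X_i$ be a complete binary tree of height $b$ in which $i$ leaves are replaced by $A$ and the others by $B$. The trees $X_0,\dots,X_{2^b}$ are distinct. One *block* replaces $(A,B)$ by $(F(X),F'(X))$. The new trees are distinct by (9), and the height has grown by $5b$.

Start with two one-node trees labeled $1$ and $2$, and apply $\lfloor T/(5b)\rfloor$ blocks. Then apply $(A,B)\mapsto([A,A],[B,B])$ until the height is $T$. We consider the disjoint union of the two resulting trees, which are distinct.

### B.2 The delay

Fix a network with $|\Sigma|\le2^b$. *Level $j$* is the set of nodes of height $j$ in both trees. It is *uniform* at a layer if all its nodes have the same state. Let $t_j$ be the first layer at which some level of height at least $j$ is not uniform, with $t_j=\infty$ if there is none.

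At layer $0$, all levels of positive height are uniform. If all levels from $j$ upward are uniform at one layer, then all levels from $j+1$ upward are uniform at the next. Thus

$$t_{j+1}\ge t_j+1.\tag{10}$$

Now let $j$ be the height of the trees $X_i$ in one of the blocks. We claim that

$$t_{j+4b}\ge t_j+4b+1.\tag{11}$$

We may assume that $t=t_j$ is finite. Level $j+1$ is uniform up to layer $t$, so all subtrees of height $j$ receive the same inputs from their parents until then. Hence the state at layer $t$ of the root of any copy of $X_i$ is a value $f(i)$ depending only on $i$. There are $2^b+1$ indices, so $f$ is not injective.

For a node of level $j+r$, consider the tree of height $r$ below it, and label its leaves by their states at layer $t$. We show by induction on $r$ that this labeled tree determines the node's state at layer $t+r$, by a rule common to the whole level. The case $r=0$ is trivial. For $r\ge1$, its own level and its parent's level, if there is one, are uniform at layer $t+r-1$ by (10). Its children's states at that layer are determined by the induction hypothesis.

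For $r=4b$ these labeled trees are $F(f)$ and $F'(f)$, which are equal by (9). So level $j+4b$ is uniform at layer $t+4b$. Earlier layers and higher levels are covered by (10). This proves (11).

Together, (10) and (11) give $t_T\ge T+\lfloor T/(5b)\rfloor$. The two roots have equal states at all earlier layers.

It remains to check that their labels $\ell^{(T)}$ differ. The proof of (10) also applies to the WL labels, so $\ell^{(s)}$ is constant on each level higher than $s$. For a node of level $j\ge1$, we can therefore remove the parent's contribution from the multiset in $\ell^{(j)}$ and recover the labels $\ell^{(j-1)}$ of its children. By induction, $\ell^{(j)}$ determines the subtree of a node of level $j$. The two trees are distinct, so the labels $\ell^{(T)}$ of their roots differ. ∎

## C Proof of Theorem 4

Put $k=\lceil\log_2(200n^2)\rceil$. Draw random R-WL tables for $L_0+k$ layers, and give each node the word

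$$w(v)=\big(z_{L_0}(v),\dots,z_{L_0+k}(v)\big).$$

Since $\rho_{L_0}\le1$, inequality (4) shows that two nodes with different labels $\ell^{(T)}$ share a word with probability at most $2\cdot2^{-k}$. By a union bound, with probability at least $1-1/200$ the word determines $\ell^{(T)}$ on the disjoint union of $G$ and $G'$.

Fix tables for which this holds. The word histograms of $G$ and $G'$ then differ. Let $S$ be the set of words whose counts differ, and let $m=|S|$, so $1\le m\le n$.

Add a parity bit and a flag bit to the state, and run the first $L_0$ layers. A *sweep* runs the next $k$ layers forward and then runs their inverses. It restores the R-WL state and lets every node read its word one symbol at a time. During a sweep, each node computes

$$\bigoplus_{s=L_0}^{L_0+k}g_s(z_s(v)),$$

where the $g_s:[K]\times\mathbb F_q\to\{0,1\}$ are uniform random tables drawn afresh for this sweep. The node clears its flag if the result is $1$, and then resets its parity bit. Two distinct words differ in some position, so their parities are independent and uniform.

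A *trial* sets all flags and performs $\lceil\log_2n\rceil+1$ sweeps. Consider the moment after $j=\lceil\log_2m\rceil+1$ sweeps. Each word is still flagged with probability $p=2^{-j}$, these events are pairwise independent, and $1/4<mp\le1/2$. Exactly one word of $S$ is flagged with probability at least

$$mp-m(m-1)p^2\ge mp(1-mp)\ge3/16 .$$

In that case $G$ and $G'$ have different numbers of flagged nodes, so their readouts differ.

We run $26$ independent trials. All fail with probability at most $(13/16)^{26}<1/200$. The total failure probability is at most $0.01$, and the depth is $L_0+O(k\log n)=L_0+O(\log^2n)$. The distribution of the network does not depend on $G$ or $G'$. ∎

## D Proof of Theorem 5

We view the random network as a Markov chain that alternates between two orthogonal projections, and show that they are nearly orthogonal on functions of mean zero. Let $A$ be the adjacency operator, over $\mathbb F_q$, of the disjoint union of the dataset. Products of functions are pointwise. Recall that $q\ge144$.

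### D.1 A filtration of the space of tables

Let $U_0$ be the space of functions of the label $\ell$, and define

$$U_{j+1}=\operatorname{span}\{g,\ g^2,\ Ag:\ g\in U_j\}.$$

**Lemma 8.** $\bigcup_jU_j=U$.

*Proof.* The stable partition is equitable, so $U$ is closed under $A$ and under products. Hence $U_\infty=\bigcup_jU_j$ lies in $U$.

Since $q$ is odd and $2fg=(f+g)^2-f^2-g^2$, the space $U_\infty$ is closed under products. It contains the constants, and so it contains $\mathbf 1[g=c]=1-(g-c)^{q-1}$ for every $g\in U_\infty$ and $c\in\mathbb F_q$. Taking products of these indicators shows that $U_\infty$ consists of all functions constant on the parts of some partition. This partition refines the labels.

For each part $C$, the function $A\mathbf 1_C$ lies in $U_\infty$. It counts neighbors in $C$ modulo $q$. These counts lie in $\{0,\dots,M\}$ and $M<q$, so they are constant on each part as integers. The partition is thus equitable, and it refines the stable partition. Hence $U\subseteq U_\infty$. ∎

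For a linear functional $\xi\in U^*$, let $\operatorname{lev}(\xi)$ be the least $j$ such that $\xi$ does not vanish on $U_j$, and put $\operatorname{lev}(0)=\infty$. By Lemma 8, every nonzero functional has a finite level.

### D.2 Two nearly orthogonal projections

For $y\in U$, let $W(y)\subseteq U$ be the span of the functions $\mathbf 1[\ell=k,\,y=c]$ and their images under $A$. In (2), the increment $x_{s+1}-x_{s-1}$ is conditionally uniform on $W(x_s)$. Also,

$$U_0\subseteq W(y),\qquad y^2\in W(y),\qquad Ay\in W(y).\tag{12}$$

Keep the values of odd index in one register and those of even index in another. The pair of registers is a Markov chain on $U^2$ that starts at $(0,0)$. Its transition operators alternate between

$$P_1f(x,y)=\mathbb E_{w\in W(y)}f(x+w,y),\qquad P_2f(x,y)=\mathbb E_{w\in W(x)}f(x,y+w).$$

Each averages over the parts of a partition of $U^2$. It is therefore an orthogonal projection on complex $\ell^2(U^2)$ with counting measure. Let $E$ be the projection onto the constants.

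**Lemma 9.** $\|P_1P_2-E\|\le\gamma$, *where* $\gamma=\sqrt{8/q}$.

*Proof.* Put $\omega=e^{2\pi i/q}$. The characters $\omega^{\xi(x)+\eta(y)}$, for $\xi,\eta\in U^*$, form an orthogonal basis. Let $\Pi$ be the projection onto those with $\operatorname{lev}(\eta)<\operatorname{lev}(\xi)$. We first show that every $f$ with $P_1f=f$ and $Ef=0$ satisfies

$$\|(I-\Pi)f\|^2\le\frac2q\|f\|^2.\tag{13}$$

Write $f(x,y)=\sum_\xi\omega^{\xi(x)}f_\xi(y)$. Since $P_1f=f$, we have $f_\xi(y)=0$ unless $\xi$ vanishes on $W(y)$. We treat each $\xi$ separately.

If $\xi=0$, the only character outside the range of $\Pi$ is the constant one, whose coefficient is zero. If $\operatorname{lev}(\xi)=0$, then $f_\xi=0$ by (12).

Suppose that $\operatorname{lev}(\xi)=j$ with $1\le j<\infty$. There is $g\in U_{j-1}$ with $\xi(g^2)\ne0$ or $\xi(Ag)\ne0$. For every $y$, at least one of

$$t\mapsto\xi\big((y+tg)^2\big),\qquad t\mapsto\xi\big(A(y+tg)\big)$$

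is a nonzero polynomial of degree at most two. By (12), $f_\xi$ is nonzero at no more than two points of each line $\{y+tg:t\in\mathbb F_q\}$.

Let $\bar f_\xi$ be the average of $f_\xi$ along these lines. The Cauchy–Schwarz inequality gives $\|\bar f_\xi\|^2\le(2/q)\|f_\xi\|^2$. This average is the projection onto the characters with $\eta(g)=0$, which include all those with $\operatorname{lev}(\eta)\ge j$. Summing over $\xi$ proves (13).

Now let $P_2f'=f'$ and $Ef'=0$. Exchanging the registers in (13) bounds the part of $f'$ on characters with $\operatorname{lev}(\xi)\ge\operatorname{lev}(\eta)$. In particular, $\|\Pi f'\|^2\le(2/q)\|f'\|^2$. Therefore

$$|\langle f,f'\rangle|\le|\langle f,\Pi f'\rangle|+|\langle(I-\Pi)f,f'\rangle|\le\gamma\|f\|\|f'\|.$$

This bounds the norm of $(P_1-E)(P_2-E)=P_1P_2-E$. ∎

### D.3 Completing the proof

Since $q\ge144$, we have $\gamma+1/q\le3/\sqrt q\le q^{-1/4}$.

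**Part (a).** The operators $Q_i=P_i-E$ are orthogonal projections, and $\|Q_1Q_2\|=\|Q_2Q_1\|\le\gamma$. The $L$-step transition operator minus $E$ is the alternating product $Q_1Q_2Q_1\cdots$ of length $L$. Doubling each interior factor writes it as a product of $L-1$ such pairs when $L\ge 2$. So for all $L\ge1$ its norm is at most $\gamma^{L-1}\le q^{-(L-1)/4}$.

Every matrix entry is bounded by this norm. Hence each point of $U^2$ has probability within $q^{-(L-1)/4}$ of $q^{-2J}$. Summing over the $q^J$ values of the register holding $x_{L-1}$, and multiplying by $q^J$, proves the stated bound. For $L\ge8J+2$ the bound is below $1$, so $\Pr[x_L=F]>0$.

**Part (b).** Fix a nonzero $\xi\in U^*$. Let $H$ be multiplication by the indicator of $\{(x,y):\xi(x)=\xi(y)=0\}$. This set has density $q^{-2}$, so $\|EH\|=1/q$. By Lemma 9, $\|P_1P_2H\|\le\gamma+1/q\le q^{-1/4}$. Thus

$$\Pr[\xi(x_s)=0\text{ for all }1\le s\le L]=\big\langle\delta_{(0,0)},(P_1P_2H)^{L/2}\mathbf 1\big\rangle\le q^{\,J-L/8},$$

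where we used $\|\mathbf 1\|=q^J$. A union bound over $\xi$ shows that $x_1,\dots,x_L$ span $U$ with probability at least $1-q^{\,2J-L/8}$.

Assume that they do. Let $Z$ be the $0/1$ matrix whose rows are indexed by pairs $(s,a)$ and whose columns are indexed by the stable classes. Its entry is $1$ when the nodes of the class have state $a$ at layer $s$. Each $x_s$ is an $\mathbb F_q$-linear combination of the rows, so $Z$ has rank $J$ modulo $q$. Some $J\times J$ minor is then a nonzero integer, so $Z$ also has rank $J$ over $\mathbb R$.

Finally, $\bar h(G)$ is $Z$ applied to the histogram of stable classes of $G$. Since $Z$ is injective, the readouts and the histograms span spaces of the same dimension, namely $\mathrm{MD}_{\mathcal G}$. ∎
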